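# Prediction under Precise Moment Conditioning: From Exponential Tilting to Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning an ensemble on its empirical moments is the standard probabilistic argument for predicting with the Kullback–Leibler projection. We determine where this argument stops, and what replaces it, when the support of the reference law grows with the ensemble. Draw $n$ points from the empirical law of $k$ observations, and require $d$ moments to lie within $\eta$ of their targets. Under smoothness and growth conditions, the limit depends on $d$ and $\eta$ only through $(d/k)\log(1/\eta)-\log(n/k)$. Below an explicit critical value, a fixed block approaches independent sampling from the Kullback–Leibler projection. Above it, the conditional law concentrates on subexponentially many types and the predictive law moves along a one-parameter family of other projections. At the best attainable precision the family ends in a Bose–Einstein projection, which is the empirical-likelihood projection when $n/k\to\infty$. With many moments the transition occurs at polynomial tolerances, and it can be caused by variables independent of the one being predicted.

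## 1 Introduction

A reference law can be adjusted to moment restrictions in more than one way. Exponential tilting minimizes the Kullback–Leibler divergence in one direction, and empirical likelihood (Owen, 1988) minimizes it in the other. Conditioning appears to decide between them. If an independent ensemble is conditioned on its empirical moments, a fixed block of it behaves as a sample from the exponential tilt.

Polson and Zantedeschi (2025a) make this conditional law their definition of prediction. They work on a fixed finite partition, or chart, where the block law is an exact mixture over feasible empirical types. Real-valued restrictions can miss the lattice of types, so they condition on a window of width $\eta$ with $n\eta\to\infty$. They identify the fixed chart as the main limitation of their theory. They also set aside the chart whose cells are the observed data, which is the one on which empirical likelihood and its tilted variants operate. We ask what conditioning predicts on that chart when its size $k$, the ensemble size $n$, the number of moments $d$ and the precision $1/\eta$ grow together.

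The answer is a phase transition. Let $s$ be the limit of $(d/k)\log(1/\eta)-\log(n/k)$. There are explicit values $s_1<s_0$, with $s_1=-\infty$ when $n/k\to\infty$, that separate the following regimes.

| Precision | Cell counts when $n/k$ is bounded | Predictive law |
|---|---|---|
| $s\le s_1$ | Poisson | exponential tilt |
| $s_1<s<s_0$ | Conway–Maxwell–Poisson | an intermediate projection |
| best fit, $s=s_0$ | geometric | Bose–Einstein projection; empirical likelihood if $n/k\to\infty$ |
| $s>s_0$ | no feasible type | undefined |

Theorem 1 identifies the predictive law and the exponential rate of the conditioning event. Theorem 2 shows that $s_1$ is the threshold for collapse to the information projection. Theorem 3 treats the best fit; its predictive conclusion requires the endpoint projection to have total mass one. Exponential tilting and empirical likelihood thus arise from the same multinomial ensemble, at opposite ends of the range of precision.

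The mechanism is a shortage of types. The window retains a fraction of about $\eta^d$ of the types near the constraint surface. Once this fraction is too small to retain any type that is typical under the tilt, the conditional mass moves to types that are less probable but more numerous. At the best fit, only their number matters.

The classical conditioning principle is due to van Campenhout and Cover (1981) and Csiszár (1984). Diaconis and Freedman (1988) and Dembo and Zeitouni (1996) treat growing blocks, Cattiaux and Gozlan (2007) treat shrinking windows, and Polson and Zantedeschi (2025b) mix over reference laws. In all of these the limit is built from the information projection. Other divergences are known to arise when the prior is changed, as in maximum entropy on the mean (Gamboa and Gassiat, 1997). There the exponential weights of the Bayesian bootstrap (Rubin, 1981) correspond to empirical likelihood; see also Schennach (2005) and Grendár and Judge (2009). Here the sampling law is held fixed and the precision selects the divergence.

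The freezing mechanism is that of the random energy model (Derrida, 1981). Concetti and Franchini (2026) establish it for a linear random energy whose configurations are thinned independently. Our thinning is done by the moment equations, which also produce the tilt. Related feasibility problems with symmetric constraints are studied by Borgs, Chayes and Pittel (2001), Turner, Meka and Rigollet (2020), and Altschuler, Ascoli and Perkins (2026). The last of these also finds the coordinate distribution of a uniformly chosen solution. Our construction of feasible types combines the sequential subset-sum argument of Lueker (1998) with the conductance argument of Lovász and Simonovits (1993).

Section 2 defines the ensemble and the family of projections, and §3 gives the main results. Section 4 contains examples and §5 discusses scope. The longer proofs are in the Appendix.

## 2 The Conditioned Ensemble on a Growing Chart

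### 2.1 Chart and Moment Restrictions

Let $F$ be a law on a measurable space $\mathcal X$ and let $h:\mathcal X\to\mathbb R^{d_0}$ be bounded and measurable. Fix $\alpha$ in the interior of the convex hull of the support of $h(X)$, where $X\sim F$, and put $g=h-\alpha$. The information projection $P^*$ of $F$ onto $\{P:\int g\,dP=0\}$ has $F$-density
$$f^*=\exp(I^*+\lambda^{*\top}g),\qquad I^*=D_{\rm KL}(P^*\|F).$$
This density is bounded above and away from zero.

For each $k$, the chart consists of independent copies $(X_j,Z_j)$, $j=1,\dots,k$, of a pair $(X,Z)$. We call them atoms. Here $X\sim F$, and $Z\in\mathbb R^{d-d_0}$ holds optional auxiliary variables with $\mathbb E(Z\mid X)=0$, whose target is zero. Their law and their number may depend on $k$. The full moment vector is $Y=(g(X),Z)\in\mathbb R^d$.

**Assumption 1.** There are $K\ge2$ and an integer $a\ge 1$, independent of $k$, with the following properties. First, $\mathbb E(YY^\top)\preceq KI_d$. Second, the sum $S$ of $a$ independent copies of $Y$ has a density bounded by $K^d$. Third, the laws of $S$ and $S+v$ are within total variation $1-1/K$ whenever $\|v\|\le1/K$.

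Without auxiliary variables this says only that some convolution power of the law of $h(X)$ has a bounded density. By van der Corput's lemma it covers $h(x)=(x,x^2)$ under a smooth density on a compact interval. It remains true when any number of independent standard normal auxiliary variables is added.

### 2.2 Predictive Law and Precision

Given the atoms, draw $n$ labels independently from the uniform law $q$ on $\{1,\dots,k\}$. We identify a type with its vector of counts $N$, whose probability is $Q_n(N)=n!\,k^{-n}/\prod_jN_j!$. The feasible types are
$$E_n=\Big\{N\in\mathbb Z_{\ge0}^k:\ \sum_jN_j=n,\ \Big\|\sum_jN_jY_j\Big\|\le n\eta\Big\}.$$
The predictive law $\mu_{n,m}$ is the law of the first $m$ labels given $N\in E_n$. The block size $m$ is fixed. When a law on labels is evaluated on subsets of $\mathcal X$, label $j$ stands for $X_j$. Coupling sampling with and without replacement gives
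$$\Big\|\mu_{n,m}-\sum_{N\in E_n}Q_n(N\mid E_n)\,(N/n)^{\otimes m}\Big\|_{\rm TV}\le\frac{m(m-1)}{2n}.\tag{1}$$
The classical candidate for the predictive law is the chart projection
$$p^\eta=\arg\min\Big\{D_{\rm KL}(p\|q):\Big\|\sum_jp_jY_j\Big\|\le\eta\Big\}.$$

**Assumption 2.** As $k\to\infty$:

(i) $n/k\to c\in(0,\infty]$ and $d\{\log(2+n/d)\}^3=o(k)$;

(ii) $\eta\to0$ and $(d/k)\log(1/\eta)-\log(n/k)\to s\in[-\infty,\infty]$.

When $c<\infty$, the growth condition in (i) is simply $d=o(k)$. When $d$ is fixed, it allows $\log n=o(k^{1/3})$.

Put $c_k=c$ if $c<\infty$ and $c_k=n/k$ otherwise, and define the scaled counts $w_j=N_j/c_k$. For $c<\infty$, let $\nu$ give mass $1/c$ to each point of $c^{-1}\mathbb Z_{\ge0}$. For $c=\infty$, let $\nu$ be Lebesgue measure on $[0,\infty)$. Define
$$u(w)=\begin{cases}c^{-1}\log\{(cw)!\}-w\log c+w,&c<\infty,\\ w\log w,&c=\infty.\end{cases}$$
In both cases $u(w)\ge w\log w\ge-1/e$. Stirling's formula gives, uniformly over types,
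$$\log Q_n(N)=-c_k\sum_ju(w_j)+o(n).\tag{2}$$
For $c=\infty$ this uses $\sum_j\log(2+N_j)\le k\log(2+n/k)=o(n)$.

### 2.3 The Interpolating Projections

For $b\ge0$ and $\lambda=(\lambda_0,\lambda_1)\in\mathbb R\times\mathbb R^{d_0}$, put $\theta_\lambda=\lambda_0+\lambda_1^\top g$ and
$$\psi_b(\theta)=\log\int e^{\theta w-bu(w)}\,\nu(dw),\qquad G_b(\lambda)=\mathbb E\,\psi_b\{\theta_\lambda(X)\}-\lambda_0 .$$
When $G_b(\lambda)$ is finite,
$$\pi_{b,\lambda}(x,w)=\exp\big[\theta_\lambda(x)w-bu(w)-\psi_b\{\theta_\lambda(x)\}\big]$$
is a conditional $\nu$-density for a scaled count $W$ given $X=x$.

Let $\lambda(b)$ minimize $G_b$, and write $\pi_b=\pi_{b,\lambda(b)}$. With $(X,W)$ drawn from $F$ and $\pi_b$, define
$$f_b(x)=\mathbb E(W\mid X=x),\qquad dP_b=f_b\,dF,$$
and, for $b>0$, the entropy and energy
$$H(b)=-\mathbb E\log\pi_b(X,W),\qquad U(b)=\mathbb E\,u(W).$$

**Proposition 1 (The projection family).** *For each $b\in[0,\infty)$ the minimizer $\lambda(b)$ exists and is unique.*

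*(i) For $b>0$, $P_b$ is a probability law with $\int g\,dP_b=0$, and $\min G_b=H(b)-bU(b)$. The functions $H$ and $U$ are continuous and strictly decreasing.*

*(ii) If $c<\infty$, then under $\pi_c$ the count $cW$ is conditionally Poisson with mean $cf^*(X)$, so $P_c=P^*$. If $c=\infty$, then as $b\to\infty$ we have $U(b)\to I^*$, $H(b)\to-\infty$, and $P_b\to P^*$ in total variation.*

*(iii) As $b\downarrow0$, $H(b)\to\min G_0<\infty$ and $f_b\to f_0$ almost surely. The endpoint is*
$$f_0=\frac{1}{c\{\exp(-\theta_{\lambda(0)}/c)-1\}}\quad(c<\infty),\qquad f_0=\frac1{1+\zeta^\top g}\quad(c=\infty),\tag{3}$$
*where $\zeta$ maximizes $\mathbb E\log(1+\zeta^\top g)$. For $c=\infty$, $\min G_0=1-\mathbb E\log(1+\zeta^\top g)$. If $\operatorname{ess\,sup}\theta_{\lambda(0)}<0$, then $P_0$ is a probability law with $\int g\,dP_0=0$.*

*(iv) If $\mathbb Eg\ne0$ and $g(X)$ has a Lebesgue density, then $P_b\neq P^*$ for all $0<b<c$.*

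The proof is in §A1. The second density in (3) is the population form of the empirical-likelihood weights. The two critical precisions are
$$s_0=\min G_0,\qquad s_1=\begin{cases}H(c),&c<\infty,\\-\infty,&c=\infty.\end{cases}$$
For finite $c$, $s_1+\log c$ is the average Shannon entropy of a Poisson law with mean $cf^*(X)$.

## 3 Predictive Phase Transition

### 3.1 Counting Feasible Types

The phrases "with high probability" and "in probability" refer to the atoms. A statistic of $N$ converges *conditionally* if the $Q_n(\cdot\mid E_n)$-probability of each fixed deviation tends to zero in probability.

A *test function* is a bounded measurable $\phi(x,w)$ that is continuous in $w$. Write $\langle\phi\rangle_N=k^{-1}\sum_j\phi(X_j,w_j)$. Write $\langle\phi\rangle_{b,\lambda}$ and $\langle\phi\rangle_b$ for the expectation of $\phi(X,W)$ under $\pi_{b,\lambda}$ and $\pi_b$.

Throughout this subsection, Assumptions 1 and 2 hold and $s$ is finite.

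**Proposition 2 (Upper count).** *Let $v(x,w)$ be measurable and continuous in $w$, with $0<v\le Ce^{-w/C}$ for some $C$. Put $\bar v=\mathbb E\int v(X,w)\,\nu(dw)$. With high probability,*
$$\sum_{N\in E_n}\prod_{j=1}^kv(X_j,w_j)\le\exp\{k(\log\bar v-s)+o(k)\}.$$

**Proposition 3 (Lower count).** *Let $0<b<\infty$, $s<H(b)$ and $\varepsilon>0$. With high probability, $E_n$ contains at least $\exp[k\{H(b)-s-\varepsilon\}]$ types for which $k^{-1}\sum_ju(w_j)\le U(b)+\varepsilon$.*

Proposition 2 is a first-moment bound, proved in §A2. Proposition 3 is the main technical step, proved in §§A3–A4. A second-moment calculation shows only that the attainable moment vectors fill a fraction $e^{-o(k)}$ of the relevant region. To reach the prescribed target, we reserve $o(k)$ atoms and use them to enlarge this fraction to nearly one.

We record how Proposition 2 will be used. Fix $b\geq 0$ and $\lambda$, with $\operatorname{ess\,sup}\theta_\lambda<0$ if $b=0$, and give each type the weight $\rho(N)=\prod_j\pi_{b,\lambda}(X_j,w_j)$. On $E_n$ the constraints imply $\sum_j\theta_\lambda(X_j)w_j=k\lambda_0+o(k)$. By the law of large numbers, with high probability and uniformly on $E_n$,
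$$\log\rho(N)=-b\sum_ju(w_j)-kG_b(\lambda)+o(k).\tag{4}$$
For a test function with values in $[0,1]$, we also have, with high probability,
$$\rho(E_n)\le e^{-ks+o(k)},\qquad \rho\{N\in E_n:|\langle\phi\rangle_N-\langle\phi\rangle_{b,\lambda}|>\varepsilon\}\le e^{-k(s+2\varepsilon^2)+o(k)}.\tag{5}$$
The first bound takes $v=\pi_{b,\lambda}$. The second takes $v=\pi_{b,\lambda}\exp\{\pm4\varepsilon(\phi-\langle\phi\rangle_{b,\lambda})-4\varepsilon^2\}$, for which Hoeffding's lemma gives $\bar v\le e^{-2\varepsilon^2}$.

### 3.2 Main Results

**Theorem 1 (Limiting predictive law).** *Let Assumptions 1 and 2 hold with $-\infty<s<s_0$. If $s\le s_1$, put $b=c$. Otherwise let $b\in(0,c)$ be the solution of $H(b)=s$. Then $E_n$ is nonempty with high probability, and the following hold.*

*(i) In probability, $n^{-1}\log Q_n(E_n)\to\{H(b)-s\}/b-U(b)$.*

*(ii) For every test function, $\langle\phi\rangle_N\to\langle\phi\rangle_b$ conditionally.*

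*(iii) For all measurable $A_1,\dots,A_m\subseteq\mathcal X$, in probability,*
$$\mu_{n,m}(A_1\times\dots\times A_m)\to\prod_{i=1}^mP_b(A_i).$$

*(iv) If $s>s_1$, then for every $\varepsilon>0$ a set of at most $e^{\varepsilon k}$ types carries conditional mass tending to one in probability.*

*Proof.* Take $\lambda=\lambda(b)$, and let $\beta$ denote the limit claimed in (i). Since $G_b(\lambda)=H(b)-bU(b)$, equations (2) and (4) give
$$Q_n(N)=\{e^{ks}\rho(N)\}^{c_k/b}\,e^{n\beta+o(n)}\qquad(N\in E_n).\tag{6}$$
For large $k$ we have $c_k/b\ge1$, so a sum of such powers is at most the same power of the sum. The first bound in (5) therefore gives $Q_n(E_n)\le e^{n\beta+o(n)}$.

For $0<b'<b$ we have $H(b')>s$. Proposition 3 and (2) show that, with high probability,
$$n^{-1}\log Q_n(E_n)\ge\frac{H(b')-s-\varepsilon}{c}-U(b')-\varepsilon+o(1),$$
where $1/\infty=0$. Let $\varepsilon\downarrow0$ and $b'\uparrow b$. Either $b=c$ or $H(b)=s$, so the lower bound tends to $\beta$. This proves (i) and nonemptiness.

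For (ii), rescale $\phi$ to take values in $[0,1]$. By (6) and the second bound in (5), the feasible types with $|\langle\phi\rangle_N-\langle\phi\rangle_b|>\varepsilon$ have $Q_n$-mass at most $\exp\{n(\beta-2\varepsilon^2/b)+o(n)\}$. Dividing by $Q_n(E_n)$ proves (ii).

For (iii), the fraction of the ensemble lying in $A$ is at least $\{1+o(1)\}\langle(w\wedge r)1_A(x)\rangle_N$, for every $r$. By (ii) and monotone convergence in $r$, this fraction is asymptotically at least $P_b(A)$. The same holds for the complement of $A$. As $P_b$ has mass one, the fraction converges conditionally to $P_b(A)$. Now apply (1).

For (iv), the first bound in (5) shows that at most $e^{\varepsilon k/2+o(k)}$ feasible types have $e^{ks}\rho(N)\ge e^{-\varepsilon k/2}$. By (5), (6) and (i), the others have conditional mass at most
$$\exp\{-\tfrac12\varepsilon k(c_k/b-1)+o(n)\}.$$
This tends to zero because $b<c$. ∎

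**Remark 1 (Likelihood of the moment event).** For $s>s_1$ the exponent in (i) is $-U(b)$. When $c=\infty$ we have $U(b)>I^*$, although the volume factor $\eta^d$ is only $e^{-o(n)}$. The transition therefore changes the Sanov exponent as well as the predictive law.

**Theorem 2 (Threshold for block collapse).** *Let Assumptions 1 and 2 hold.*

*(i) If $c<\infty$ and $s<s_1$, or if $c=\infty$ and $s=-\infty$, then $\|\mu_{n,m}-(p^\eta)^{\otimes m}\|_{\rm TV}\to0$ in probability.*

*(ii) If $s_1<s<s_0$ and $H(b)=s$, then*
$$\|\mu_{n,1}-p^\eta\|_{\rm TV}\ge\|P_b-P^*\|_{\rm TV}-o_{\mathbb P}(1).$$
*The constant on the right is positive whenever $\mathbb Eg\neq0$ and $g(X)$ has a density.*

*Proof.* Lemma A3 shows that, for every $s<\infty$, $p^\eta$ is within $o_{\mathbb P}(1)$ in total variation of the weights proportional to $f^*(X_j)$. Part (ii) follows from Theorem 1(iii) with $A_1=\{f_b>f^*\}$ and from Proposition 1(iv). Part (i) requires control at the level of individual atoms and is proved in §A5. ∎

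The closest available version of exact conditioning uses the smallest feasible tolerance,
$$\eta^\circ=\min\Big\{n^{-1}\Big\|\sum_jN_jY_j\Big\|:N\in\mathbb Z^k_{\ge0},\ \sum_jN_j=n\Big\}.$$
Let $\mu^\circ_{n,m}$ be the predictive law with $\eta=\eta^\circ$.

**Theorem 3 (Best-fit conditioning).** *Under Assumptions 1 and 2(i), the following hold in probability.*

*(i) $(d/k)\log(1/\eta^\circ)-\log(n/k)\to s_0$.*

*(ii) For every test function, $\langle\phi\rangle_N\to\langle\phi\rangle_0$ uniformly over the types attaining $\eta^\circ$.*

*(iii) If $P_0$ has mass one, then $\mu^\circ_{n,m}(A_1\times\dots\times A_m)\to\prod_iP_0(A_i)$ for all measurable $A_i$. When $n/k\to\infty$, this limit is*
$$\prod_{i=1}^m\int_{A_i}\frac{F(dx)}{1+\zeta^\top\{h(x)-\alpha\}} .$$

*Proof.* For finite $s$ near $s_0$, define $\eta$ by $(d/k)\log(1/\eta)=s+\log(n/k)$. Then $\eta\to0$, because $s_0>s_1\ge-\log c$ when $c$ is finite. If $s<s_0$, Theorem 1 gives $\eta^\circ\le\eta$ with high probability.

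For $\delta>0$, let $\lambda^\delta=\lambda(0)-(\delta,0)$. Then $\theta_{\lambda^\delta}\le-\delta$ almost surely and $G_0(\lambda^\delta)\le s_0+\delta$. Apply (4) with $b=0$ and $\lambda=\lambda^\delta$. Every feasible type has $\rho(N)\ge e^{-k(s_0+\delta)+o(k)}$, so (5) gives
$$|E_n|\le e^{k(s_0+\delta-s)+o(k)}.$$
If $s>s_0$ and $\delta$ is small, this is eventually less than one. This proves (i).

Now take $s=s_0-\delta$ and $0\le\phi\le1$. In the same way, the number of feasible types with $|\langle\phi\rangle_N-\langle\phi\rangle_{0,\lambda^\delta}|>\varepsilon$ is at most $e^{k(2\delta-2\varepsilon^2)+o(k)}$. For $\delta<\varepsilon^2$ there are none, with high probability, while $E_n$ contains every best-fitting type. As $\delta\downarrow0$, dominated convergence gives $\langle\phi\rangle_{0,\lambda^\delta}\to\langle\phi\rangle_0$. This proves (ii). Part (iii) follows by the truncation argument of Theorem 1(iii). ∎

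**Remark 2 (Condensation).** Fatou's lemma gives $P_0(\mathcal X)\le1$. If the inequality is strict, part (ii) shows that a fraction $1-P_0(\mathcal X)$ of the best-fitting ensemble sits on $o(k)$ atoms. This is the analogue of Bose–Einstein condensation.

## 4 Illustration

### 4.1 The Ordinary Bootstrap

Let $n=k$ and let $\alpha$ be the population mean. Then $s_1\approx1.305$ is the entropy of a Poisson law with mean one, and $s_0=\log4\approx1.386$. For $s\le s_1$, a conditioned resample omits the usual fraction $e^{-1}$ of the observations. Between the thresholds, the fraction of observations used $i$ times is proportional to $z^i/(i!)^b$, where $z$ and $b$ make the mean one and the entropy $s$. The best-fitting resample omits half of the observations.

### 4.2 A Shifted Mean

Let $F$ be uniform on $[0,1]$, $h(x)=x$, $\alpha=1/\log2-1$ and $n=k^2$. For any tolerance $\eta=n^{-r}$ with $r>0$, the predictive limit is the truncated exponential law with mean $\alpha$. Under best-fit conditioning it has density $1/\{(1+x)\log2\}$, which is (3) with $\zeta=\log2$.

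### 4.3 Irrelevant Moments at an Ordinary Tolerance

Keep $F$, $h$ and $\alpha$ from §4.2, and take $n=k$ and $\eta=n^{-3/4}$. This window satisfies $n\eta\to\infty$ and $n^{1/2}\eta\to0$, as recommended by Polson and Zantedeschi (2025a, Remark 4). With the single restriction on $X$, the limit is $P^*$.

Now add standard normal auxiliary variables, independent of $X$, so that $d\sim\tau k/\log k$. Then $s=3\tau/4$. The new restrictions are true in the population and leave the limit of $p^\eta$ unchanged. Yet for $4s_1/3<\tau<4s_0/3$ the conditioning event is nonempty with high probability, and the predictive law of $X$ converges to $P_b\ne P^*$. Their window-collapse bound (2025a, Theorem 4) therefore cannot hold uniformly over these charts, even though $d=o(n)$.

## 5 Discussion

Conditioning justifies the information projection as long as the restrictions carry less information than the entropy of the cell counts. Beyond that point it still yields a definite predictive law, which depends on how many restrictions are imposed and how precisely. At the best fit the multinomial weights no longer affect the limit, and counting types gives empirical likelihood.

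The results have four main restrictions. The moments that produce the tilt are bounded and fixed in number, and the additional moments are conditionally centred. Assumption 1 excludes lattice-valued moments. The proportional regime $d\asymp k$ is not covered. Finally, the block size is fixed, and for finite $s\ge s_1$ we prove setwise convergence rather than a total-variation approximation on the atoms. The random energy model suggests Poisson–Dirichlet weights for the dominant types when $c<\infty$ and $s_1<s<s_0$. We have not proved this.

# Appendix

## Notation

| Symbol | Meaning |
|---|---|
| $L=d\log(1/\eta)$ | information in the window; $L=k(s+\log c_k)+o(k)$ for finite $s$ |
| $D=d\log(2+n/d)$ | error scale |
| $M=2ad$ | number of atoms used in a small-ball bound |
| $\kappa=\lceil c_k\rceil$ | integer scale of the counts |
| $\gamma$ | the law $N(0,kI_d)$, and also its density |
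| $C$ | a constant independent of $k$, which may change between lines |

Assumption 2(i) gives $D/d\to\infty$, $D\ge\log n$ and $D\log^2(2+c_k)=o(k)$. We use the following count repeatedly. The number of ways to choose at most $2M$ indices, and to give them nonnegative integer counts with total at most $2n$, is at most
$$\sum_{i\le2M}\binom ki\binom{2n+i}{i}=e^{O(D)}.\tag{A1}$$

## A1 Proof of Proposition 1 (The Projection Family)

*Existence.* Choose $\delta>0$ and $r$ with $2\delta\le f^*\le r-\delta$. Restricting the integral defining $\psi_b$ to $[r,r+1+1/c]$ gives $\psi_b(\theta)\ge r\theta-C$ for $\theta\ge0$. Restricting it to $[0,\delta]$ gives $\psi_b(\theta)\ge\delta\theta-C$ for $\theta\le0$. Both bounds are uniform over bounded $b$. Since $\lambda_0=\mathbb E(f^*\theta_\lambda)$,
$$G_b(\lambda)\ge\delta\,\mathbb E|\theta_\lambda(X)|-C.\tag{A2}$$
The expectation is a norm in $\lambda$, because $g(X)$ is not supported on a hyperplane.

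For $b>0$, $G_b$ is smooth with positive definite Hessian. It therefore has a unique minimizer, which is smooth in $b$ by the implicit function theorem. The first-order conditions are
$$\mathbb EW=1,\qquad\mathbb E\{Wg(X)\}=0.\tag{A3}$$

*Part (i).* Let $\pi$ be any conditional density satisfying (A3), with finite entropy $H(\pi)$ and energy $U(\pi)$. Gibbs' inequality gives, for $b\ge0$,
$$H(\pi)-bU(\pi)\le G_b(\lambda),\tag{A4}$$
with equality exactly when $\pi=\pi_{b,\lambda}$. In particular $\min G_b=H(b)-bU(b)$ for $b>0$.

Since $u$ is not affine, $\pi_{b'}\ne\pi_b$ for $0<b'<b$. Applying (A4) in both directions yields
$$b'\{U(b')-U(b)\}<H(b')-H(b)<b\{U(b')-U(b)\}.$$
Both differences are therefore positive. Continuity follows from that of $\lambda(b)$.

*Part (ii).* If $b=c<\infty$, then $cW$ is conditionally Poisson with mean $c\exp(\theta_\lambda/c-1)$. Thus $f_c$ is an exponential tilt satisfying (A3), and so it equals $f^*$.

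Let $c=\infty$. By (A4), $H(b)\le G_0(-1,0)=1$. Let $\pi$ be uniform on $[(1-\varepsilon)f^*(x),(1+\varepsilon)f^*(x)]$. Then (A4) gives $U(b)\le U(\pi)+\{1-H(\pi)\}/b$. Letting $b\to\infty$ and then $\varepsilon\downarrow0$ shows that $\limsup U(b)\le I^*$. By (A3) and Pinsker's inequality,
$$U(b)-I^*=\mathbb E\big[W\log\{W/f^*(X)\}\big]\ge\tfrac12\{\mathbb E|W-f^*(X)|\}^2 .$$
Hence $U(b)\to I^*$ and $\mathbb E|W-f^*(X)|\to0$, which implies $P_b\to P^*$. Comparison with a Laplace density centred at $f^*(X)$ gives $H(b)\le1+\log\{2\,\mathbb E|W-f^*(X)|\}\to-\infty$.

*Part (iii).* Let $H_0=\lim_{b\downarrow0}H(b)$. By (A4), $H_0\le\inf G_0<\infty$. Since $G_b\{\lambda(b)\}\le H_0+b/e$, inequality (A2) keeps $\lambda(b)$ bounded as $b\downarrow0$. For any limit point $\lambda$, Fatou's lemma, applied first in $w$ and then in $x$, gives $G_0(\lambda)\le H_0$. Thus $\lambda$ minimizes $G_0$ and $\min G_0=H_0$. The minimizer is unique because $G_0$ is strictly convex on its domain.

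Finiteness of $G_0$ forces $\theta_{\lambda(0)}<0$ almost surely. Dominated convergence then gives $f_b\to f_0=\psi_0'(\theta_{\lambda(0)})$. For $c<\infty$, summing a geometric series gives (3). For $c=\infty$ we have $\psi_0(\theta)=-\log(-\theta)$, and $\lambda_0=\mathbb E(f^*\theta_\lambda)<0$ on the domain of $G_0$. Writing $\theta_\lambda=-t(1+\zeta^\top g)$,
$$G_0=t-\log t-\mathbb E\log(1+\zeta^\top g),$$
which is minimized at $t=1$. If $\operatorname{ess\,sup}\theta_{\lambda(0)}<0$, the minimizer is interior and (A3) holds.

*Part (iv).* Suppose $f_b=f^*$ almost surely. The analytic functions $\psi_b'(\lambda_0+\lambda_1^\top y)$ and $\exp(I^*+\lambda^{*\top}y)$ then agree on a set of positive Lebesgue measure, and hence everywhere. Since $\lambda^*\neq0$, it follows that $\psi_b'(\theta)=re^{t\theta}$ for some $r,t>0$. The conditional law of $W$ is then that of $t$ times a Poisson variable. This is impossible if $c=\infty$. If $c<\infty$, it forces $t=1/c$ and $b=c$. ∎

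## A2 Proof of Proposition 2 (Upper Count)

We use the following inequality of Bobkov and Chistyakov (2014). If independent vectors in $\mathbb R^d$ have densities bounded by $m_i^d$, their sum has a density bounded by
$$\Big(e^{-1}\sum_im_i^{-2}\Big)^{-d/2}.\tag{A5}$$
Recall also that a ball of radius $r$ in $\mathbb R^d$ has volume $(r/\sqrt d)^de^{O(d)}$.

**Lemma A1 (Small balls).**

*(i) If at least $M$ of the integers $t_j$ are nonzero, then $\sum_jt_jY_j$ has a density bounded by $(C/\sqrt d)^d$. It therefore lies in any given ball of radius $O(n\eta)$ with probability at most $e^{-L+O(D)}$.*

*(ii) A type with fewer than $M$ nonzero counts is feasible with probability at most $e^{-L/a+O(d)}$.*

*Proof.* Let $\chi$ be the characteristic function of $Y$. Plancherel's identity for $S$ gives $(2\pi)^{-d}\int|\chi|^{2a}\le K^d$. By Hölder's inequality and Fourier inversion, a sum of $2a$ terms $t_jY_j$ with $|t_j|\ge1$ has a density bounded by $K^d$. Apply (A5) to $d$ disjoint such sums. The probability of a ball is then at most $(Cn\eta/d)^d$, which proves (i).

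In (ii), $\|N\|_2\ge n/\sqrt M$. Let $S_j$ be independent copies of $S$. Adding $a$ independent copies of $\sum_jN_jY_j$ and using (A5),
$$\mathbb P\Big(\Big\|\sum_jN_jY_j\Big\|\le n\eta\Big)^a\le\mathbb P\Big(\Big\|\sum_jN_jS_j\Big\|\le an\eta\Big)\le\Big(\frac{Cn\eta}{\sqrt d\,\|N\|_2}\Big)^d\le(C\eta)^d .\qquad∎$$

*Proof of Proposition 2.* Put $\bar v_k=c_k^{-1}\mathbb E\sum_{i\ge0}v(X,i/c_k)$. By dominated convergence, $\bar v_k\to\bar v$.

For those $k$ with $L<(kD)^{1/2}$, discard both constraints. The expected sum is then at most $(c_k\bar v_k)^k$. This has the required size, because $L=o(k)$ implies $\log c_k=-s+o(1)$.

For the other $k$, Lemma A1(ii) and (A1) show that, with high probability, every feasible type has at least $M$ nonzero counts. For a type with at least $M$ nonzero counts, let $J$ index the first $M$ of them. Bound the factors $v(X_j,w_j)$, $j\in J$, by $C$, and integrate over the atoms in $J$ using Lemma A1(i). Then sum freely over the counts outside $J$, and use (A1) for $J$ and its counts. The expected contribution of these types is at most
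$$e^{-L+O(D)}(c_k\bar v_k)^{k-M}=\exp\{k(\log\bar v-s)+o(k)\}.$$
Markov's inequality completes the proof. ∎

## A3 Growth of a Set under Random Translations

The next lemma applies to arbitrary Borel sets. This matters because the sets of attainable moments are unions of very small balls.

**Lemma A2 (Expansion).** *Let $d=o(k)$ and $1\le\ell=o(k)$. Let $\xi,\xi_1,\xi_2,\dots$ be independent, identically distributed and symmetric in $\mathbb R^d$, with $\mathbb E(\xi\xi^\top)\preceq KI_d$. Suppose the laws of $\xi$ and $\xi+v$ are within total variation $1-1/K$ for $\|v\|\le1/K$. Given a Borel set $B_0$ with $\gamma(B_0)\ge e^{-\ell}$, define $B_t=B_{t-1}\cup(B_{t-1}+\xi_t)$. For large $k$, uniformly in $B_0$ and $T$,*
$$\mathbb P\{\gamma(B_T)<1-e^{-\ell}\}\le C(k\ell)^{1/2}/T .$$

*Proof.* Let $\Phi$ be the standard normal distribution function and $\mathcal I=\Phi'\circ\Phi^{-1}$. The function $\mathcal I$ is concave and symmetric about $1/2$. For $p\le1/2$ it satisfies $p/2\le\mathcal I(p)\le Cp\{\log(1/p)\}^{1/2}$. The Gaussian isoperimetric inequality (Borell, 1975) states that if $\gamma(A)=\Phi(z)$, then the $r$-neighbourhood of $A$ has measure at least $\Phi(z+r/\sqrt k)$.

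*Step 1: one translation.* Let $B$ satisfy $p=\min\{\gamma(B),\gamma(B^c)\}\ge e^{-\ell}$, and put
$$\Gamma(B,v)=\int1_B(x)\,1_{B^c}(x+v)\min\{\gamma(x),\gamma(x+v)\}\,dx .$$
Then $\Gamma(B,v)\le p$ and $\Gamma(B,v)=\Gamma(B^c,-v)$. Also $\gamma\{B\cup(B+v)\}\ge\gamma(B)+\Gamma(B,v)$. We claim that
$$\mathbb E\,\Gamma(B,\xi)\ge\mathcal I(p)/(C\sqrt k).\tag{A6}$$

Define
$$A_1=\{x\in B:\mathbb P(x+\xi\notin B)<1/(2K)\},\qquad A_2=\{x\notin B:\mathbb P(x+\xi\in B)<1/(2K)\},$$
and let $A_3$ be the complement of their union. The total-variation hypothesis implies $\|x-y\|>1/K$ for $x\in A_1$ and $y\in A_2$.

If $\gamma(A_3)<p/2$, both $A_1$ and $A_2$ have measure at least $p/2$. Isoperimetry then gives
$$\gamma(A_3)\ge\frac{\mathcal I(p/2)}{K\sqrt k}\ge\frac{\mathcal I(p)}{2K\sqrt k}.$$
If instead $\gamma(A_3)\ge p/2$, then $\gamma(A_3)\ge\mathcal I(p)/(C\sqrt k)$ because $\log(1/p)\le k$.

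For $\|x\|\le k/(8K^{3/2})$ and large $k$,
$$\mathbb E\Big\{1-\frac{\gamma(x+\xi)}{\gamma(x)}\Big\}_+\le\frac{\mathbb E|x^\top\xi|}{k}+\frac{\mathbb E\|\xi\|^2}{2k}\le\frac1{4K}.$$
The remaining $x$ have $\gamma$-measure at most $e^{-k/C}$. From each point of $A_3$, the step $\xi$ crosses between $B$ and $B^c$ with probability at least $1/(2K)$. By the symmetry of $\xi$,
$$2\,\mathbb E\,\Gamma(B,\xi)=\mathbb E\,\Gamma(B,\xi)+\mathbb E\,\Gamma(B^c,\xi)\ge\frac{\gamma(A_3)-e^{-k/C}}{4K}.$$
Since $p\ge e^{-o(k)}$, this proves (A6).

*Step 2: iteration.* Let $\sigma$ be the first $t$ with $\gamma(B_t)\ge1-e^{-\ell}$. Put $z_t=\Phi^{-1}\{\gamma(B_t)\}$ and $p_t=\min\{\gamma(B_t),\gamma(B_t^c)\}$. For $1\le t\le\sigma$, let
$$\Delta_t=\frac{\Gamma(B_{t-1},\xi_t)}{2\,\mathcal I(p_{t-1})}\in[0,1].$$
On the interval from $\gamma(B_{t-1})$ to $\gamma(B_{t-1})+\Gamma(B_{t-1},\xi_t)$ we have $\mathcal I\le2\,\mathcal I(p_{t-1})$. Since $(\Phi^{-1})'=1/\mathcal I$, it follows that $z_t-z_{t-1}\ge\Delta_t$.

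For $t<\sigma$ we have $|z_t|\le(2\ell)^{1/2}$. Therefore $\sum_{t\le\sigma}\Delta_t\le2(2\ell)^{1/2}+1$. By (A6), each term has conditional mean at least $1/(C\sqrt k)$. Hence $\mathbb E\sigma\le C(k\ell)^{1/2}$, and Markov's inequality finishes the proof. ∎

## A4 Proof of Proposition 3 (Lower Count)

We may assume $\varepsilon<H(b)-s$, and it suffices to prove the statement with $2\varepsilon$ in place of $\varepsilon$. We may also assume $\eta\le(d/k)^{1/2}$. Reducing $\eta$ to that value shrinks $E_n$ and changes $L$ by only $O(D)$.

By Assumption 2(i), we can choose integers $T$ and $R$ such that
$$(kD)^{1/2}=o(T),\qquad T+|n/c_k-k|=o(R),\qquad R\log(2+c_k)=o(k).$$
Reserve the last $R$ atoms and call the others the main atoms. In Steps 1–3, sums and products run over the main atoms, and $\Sigma(N)=\sum_jN_jY_j$.

*Step 1: proposed counts.* Given the atoms, draw independent $W_j$ from $\pi_b(X_j,\cdot)$. Round $c_kW_j$ at random to an adjacent integer $N_j$, preserving its mean. No rounding is needed if $c<\infty$. Write $P_X(N)=\prod_jp_k(X_j,N_j)$ for the resulting law.

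We have $\mathbb E(N_j\mid X_j,Z_j)=c_kf_b(X_j)$ and $\mathbb E(N_j^2\mid X_j,Z_j)\le C\kappa^2$. By (A3) and $\mathbb E(Z\mid X)=0$, the vectors $N_jY_j$ are centred. Let $\mathcal T$ be the set of count vectors satisfying
$$\Big|\sum_jN_j-c_k(k-R)\Big|\le\kappa(kD)^{1/2},\qquad\|\Sigma(N)\|\le\kappa(kD)^{1/2},$$
$$\sum_ju(w_j)\le k\{U(b)+\varepsilon\},\qquad P_X(N)\le c_k^{-k}e^{-k\{H(b)-\varepsilon\}}.\tag{A7}$$

Each condition holds with probability tending to one under the joint law of atoms and counts. The first two follow from Chebyshev's inequality and $D/d\to\infty$. For $c<\infty$ the last two are laws of large numbers. For $c=\infty$, fix $\delta>0$. For large $k$,
$$u(w_j)\le\sup_{|w-W_j|\le\delta}u(w),\qquad\log\{c_kp_k(X_j,N_j)\}\le\sup_{|w-W_j|\le\delta}\log\pi_b(X_j,w),$$
with suprema over $w\geq 0$. The means of the right sides decrease to $U(b)$ and $-H(b)$ as $\delta\downarrow0$. The law of large numbers and $R\log c_k=o(k)$ give the claim. Thus $P_X(\mathcal T)\ge1/2$ with high probability.

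*Step 2: collisions.* Put
$$\mathcal C=\sum_{N,N'\in\mathcal T}P_X(N)P_X(N')\,1\{\|\Sigma(N)-\Sigma(N')\|\le2n\eta\}.$$
For large $k$, members of $\mathcal T$ have total at most $2n$ and, by (A7), probability at most $e^{-L}$. By (A1), the pairs differing in fewer than $M$ coordinates contribute at most $e^{-L+O(D)}$.

For any other pair, let $J$ be the first $M$ coordinates at which they differ. Drop the requirement of membership in $\mathcal T$, retaining only the bound $2n$ on the totals in $J$. Bound the factors $p_k$ indexed by $J$ by one, and integrate over those atoms using Lemma A1(i). The remaining factors sum to at most one, and (A1) bounds the choices within $J$. The expected contribution is at most $e^{-L+O(D)}$. Since $D\to\infty$, Markov's inequality gives $\mathcal C\le e^{-L+O(D)}$ with high probability.

*Step 3: attainable targets.* Fix main atoms for which the conclusions of Steps 1 and 2 hold. There is a total $n'$ such that $\mathcal T'=\{N\in\mathcal T:\sum_jN_j=n'\}$ has $P_X$-mass at least $1/(6n)$. Define
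$$V(y)=P_X\{N\in\mathcal T':\|\Sigma(N)-\kappa y\|\le n\eta\},\qquad y\in\mathbb R^d .$$
A ball of radius $n\eta/\kappa$ has volume $\omega=k^{d/2}e^{-L+O(D)}$, and
$$\int V\,dy=\omega P_X(\mathcal T'),\qquad\int V^2\,dy\le\omega\,\mathcal C .$$
The function $V$ vanishes outside the ball of radius $2(kD)^{1/2}$ about the origin. On that ball, $\gamma(y)=k^{-d/2}e^{O(D)}$. Hence
$$\int V\,d\gamma\ge e^{-L-O(D)},\qquad\int V^2\,d\gamma\le e^{-2L+O(D)}.$$
By the Paley–Zygmund inequality, the set $B_0=\{V\ge\frac12\int V\,d\gamma\}$ satisfies
$$\gamma(B_0)\ge e^{-O(D)},\qquad V\ge e^{-L-O(D)}\ \text{ on }B_0 .\tag{A8}$$

*Step 4: the reserved atoms.* Retain each reserved atom with probability $f^*(X_j)/\sup f^*$, independently, and condition on which atoms are retained. With high probability there are at least $2R'$ of them, where $R'=\lfloor R/(4\sup f^*)\rfloor$.

The retained moment vectors are independent, identically distributed and centred. Their law lies between two constant multiples of the law of $Y$. They therefore satisfy Assumption 1 with a larger $K$, and Lemma A1 applies to them.

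Use $2aT$ retained atoms to form $T$ pairs of blocks, each block containing $a$ atoms. Let $S_t$ and $S_t'$ be the sums of the moment vectors in the two blocks of pair $t$. In each pair, the atoms of one block will receive count $\kappa$ and those of the other count zero.

Whichever blocks are chosen, the number of draws still to be allocated is
$$n-n'-\kappa aT=\{1+o(1)\}c_kR .$$
Spread these as evenly as possible over $R'$ further retained atoms, and let $\Sigma'$ be the resulting weighted sum of their moment vectors. These counts are at most $C\kappa$, and at least $M$ of them are nonzero. Give every other reserved atom count zero.

*Step 5: reaching the target.* Put $\xi_t=S_t-S_t'$, and construct $B_T$ from $B_0$ as in Lemma A2. Take $\ell=C_1D$ for a large constant $C_1$. By (A8) and the choice of $T$, $\gamma(B_T^c)\le e^{-C_1D}$ with high probability. Define
$$y^*=-\sum_{t\le T}S_t'-\kappa^{-1}\Sigma'.$$
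Since $\mathbb E\|y^*\|^2\le Ckd$, we have $\|y^*\|\le(kD)^{1/2}$ with high probability.

Condition on the main atoms and the blocks, which determine $B_T$. By Lemma A1(i), $y^*$ has a density bounded by $(C\kappa/\sqrt d)^d$. On the ball of radius $(kD)^{1/2}$ this is at most $e^{O(D)}\gamma$, with a constant that does not depend on $C_1$. For $C_1$ large enough, $y^*\in B_T$ with high probability.

On that event, $y^*=y+\sum_{t\in A}\xi_t$ for some $y\in B_0$ and $A\subseteq\{1,\dots,T\}$. Choose the block with sum $S_t$ for $t\in A$, and the block with sum $S'_t$ otherwise. Any $N\in\mathcal T'$ then extends to a type with total $n$ and moment sum
$$\Sigma(N)+\kappa\sum_{t\le T}S_t'+\kappa\sum_{t\in A}\xi_t+\Sigma'=\Sigma(N)-\kappa y .$$
Every $N$ counted by $V(y)$ thus gives a distinct feasible type. By (A7) and (A8), their number is at least
$$e^{-L-O(D)}\,c_k^k\,e^{k\{H(b)-\varepsilon\}}=\exp[k\{H(b)-s-\varepsilon\}+o(k)].$$
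The reserved atoms have bounded $w_j$, so they add $O(R)=o(k)$ to $\sum_ju(w_j)$. ∎

## A5 Proof of Theorem 2 (Threshold for Block Collapse)

Let $\tilde p_j=f^*(X_j)/\sum_if^*(X_i)$. Since $\log f^*=I^*+\lambda^{*\top}g$, we have
$$D_{\rm KL}(p\|q)=D_{\rm KL}(p\|\tilde p)+I^*+o_{\mathbb P}(1)\tag{A9}$$
uniformly over probability vectors with $\|\sum_jp_jY_j\|\le\eta$.

**Lemma A3 (The chart projection).** *If $s<\infty$, then $p^\eta$ exists with high probability and $\|p^\eta-\tilde p\|_{\rm TV}\to0$ in probability.*

*Proof.* The auxiliary ensemble size $\tilde n=\lceil n^2/d\rceil$ satisfies Assumption 2(i) with $c=\infty$. In the family for $c=\infty$, choose $b$ with $U(b)<I^*+\varepsilon$ and a finite $\tilde s<H(b)$. Define $\tilde\eta$ by
$$(d/k)\log(1/\tilde\eta)=\tilde s+\log(\tilde n/k).$$
Since $\tilde n/n\to\infty$ and $s<\infty$, we have $\tilde\eta\le\eta$ for large $k$. With high probability, Proposition 3 supplies a vector $p=N/\tilde n$ in the window with
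$$D_{\rm KL}(p\|q)=k^{-1}\sum_jw_j\log w_j\le I^*+2\varepsilon .$$
The same bound holds for $p^\eta$. Apply (A9) and Pinsker's inequality. ∎

It remains to prove Theorem 2(i) with $\tilde p$ in place of $p^\eta$.

### A5.1 The Case $c=\infty$ and $s=-\infty$

Here the proof of Lemma A3 works with $\tilde n=n$. It gives a feasible type with $D_{\rm KL}(N/n\|q)\le I^*+2\varepsilon$. There are only $e^{o(n)}$ types. By (2), those with divergence above $I^*+3\varepsilon$ have vanishing conditional mass. By (A9), $\|N/n-\tilde p\|_{\rm TV}\to0$ conditionally, and (1) gives the result.

### A5.2 The Case $c<\infty$ and $s<s_1$

Now let $P_X$ be the law of $k$ independent Poisson counts with means $cf^*(X_j)$. Equation (6) with $b=c$, together with Theorem 1(i), gives
$$Q_n(N\mid E_n)=P_X(N)\,e^{L+o(k)}\tag{A10}$$
uniformly on $E_n$, with high probability. Let $N$ and $N'$ be independent draws from $Q_n(\cdot\mid E_n)$.

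*Step 1: the two types are far apart.* Apply Theorem 1(ii) to $\log\pi_c$, truncated from below. With (A10), this shows that $Q_n(N'\mid E_n)\le e^{-k(s_1-s)/2}$ with probability tending to one. For small $\delta>0$, an $\ell_1$-ball of radius $\delta k$ about $N$ contains at most $e^{k(s_1-s)/4}$ integer points. Hence $\|N-N'\|_1>\delta k$ with probability tending to one.

By Theorem 1(ii) and $\mathbb EW=1$, there is an integer $r_0$ such that $\sum_jN_j1\{N_j>r_0\}\le\delta k/4$ with probability tending to one, and likewise for $N'$. The two types have equal totals. Therefore at least $\delta k/(4r_0)$ indices satisfy $N_j'<N_j\le r_0$, and at least $\delta k/(4r_0)$ satisfy $N_j<N_j'\le r_0$.

Since $M=o(k)$, there are disjoint sets $J$ and $J'$ of size $M$ with the following property. On $J$, $(N_j,N_j')$ equals a constant pair $(i,i')$ with $i'<i\le r_0$. On $J'$, it equals a constant pair $(l,l')$ with $l<l'\le r_0$. Call such a pair of types *separated*.

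*Step 2: the two types are uncorrelated.* Let $\phi$ be bounded, with $\mathbb E\{\phi(X,W)\mid X\}=0$ under $\pi_c$, and put
$$\Omega(N,N')=k^{-1}\sum_j\phi(X_j,w_j)\,\phi(X_j,w_j').$$
For a separated pair, $il'-i'l\ge1$. Given the atoms outside $J\cup J'$, feasibility of both types therefore confines each of the independent sums $\sum_{J}Y_j$ and $\sum_{J'}Y_j$ to a ball of radius $2r_0n\eta$. By Lemma A1(i), this has probability at most $e^{-2L+O(D)}$.

Consider the sum of $P_X(N)P_X(N')$ over feasible separated pairs with $|\Omega|>\varepsilon$. Bound the Poisson factors in $J\cup J'$ by one, and use (A1) for the choice of these sets. The coordinates in $J\cup J'$ contribute $o(1)$ to $\Omega$. Under the joint law of atoms and independent Poisson counts, the other terms of $\Omega$ are independent, bounded and centred. Hoeffding's inequality shows that the expected sum is at most $e^{-2L+O(D)-\varepsilon'k}$ for some $\varepsilon'>0$. By Markov's inequality, (A10) and Step 1, $\Omega\to0$ in probability.

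*Step 3: the block law.* Fix $r$. Put $y_j=w_j\wedge r$, $y_j'=w_j'\wedge r$ and $\bar y_j=\mathbb E(W\wedge r\mid X=X_j)$. Let $(\cdot,\cdot)$ be the inner product of $L^2(q)$. By Theorem 1(ii) and Step 2, both $(y,\bar y)$ and $(y,y')$ differ from $(\bar y,\bar y)$ by $o_{\mathbb P}(1)$. Writing $\mathbb E'$ for expectation over $N$ and $N'$ given the atoms,
$$\|\mathbb E'y^{\otimes m}-\bar y^{\otimes m}\|_{L^2(q^{\otimes m})}^2=\mathbb E'(y,y')^m-2\,\mathbb E'(y,\bar y)^m+(\bar y,\bar y)^m\to0$$
in probability.

Relative to $q^{\otimes m}$, the mixture in (1) has density at least $\{1+o(1)\}\mathbb E'y^{\otimes m}$. The law $\tilde p^{\otimes m}$ has density at least $\{1+o_{\mathbb P}(1)\}\bar y^{\otimes m}$. Their total-variation distance is therefore at most
$$1-\{\mathbb E(W\wedge r)\}^m+o_{\mathbb P}(1).$$
Letting $r\to\infty$ and applying (1) completes the proof. ∎
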